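# On the optimal local adaptive rate in tomography at every noise level

Claude

*Autonomous unpublished manuscript*

We estimate the value $f(x)$ of a function on $\mathbb R^d$, compactly supported and bounded by $L$, from its integrals over $n$ random hyperplanes, observed with errors of variance at most $\sigma^2$. In the oracle inequality of Cavalier (2001), the stochastic term at bandwidth $\delta$ is proportional to $\sigma^2+L^2$. We construct an estimator for which this factor becomes $\sigma^2+L^2n^{-(d-1)/d}/\delta$. The inequality is non-asymptotic, holds for every $\sigma\ge0$ and needs only two moments of the errors. We prove that both terms and the logarithmic factor are optimal. In particular, even with exact data, the part of the image far from $x$ acts as a noise that no method can remove. As an application we obtain the minimax and adaptive rates on local Hölder classes at every noise level.

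*Keywords:* adaptive methods; oracle inequality; Radon transform; small noise

## 1. Introduction

In tomography a function $f$ on $\mathbb R^d$ is accessible only through its integrals over hyperplanes (Natterer 1986). In the statistical model of Korostelev and Tsybakov (1991), $n$ hyperplanes are drawn at random and each integral is measured with an error of variance $\sigma^2$. We want to estimate $f(x)$, knowing only that $f$ is supported in the unit ball and bounded by $L$.

Cavalier (2001) selected the bandwidth of a filtered backprojection by the method of Lepskii (1990). For Gaussian errors and $n\to\infty$, his main result (his Theorem 2) bounds the mean-squared error by a multiple of

$$r_n(x,f)=\inf_{\delta}\Big\{\sup_{\eta\le\delta}(f_\eta(x)-f(x))^2+(\sigma^2+L^2)\,\delta^{1-2d}\,\frac{\log n}{n}\Big\},\tag{1}$$

where $f_\eta$ is $f$ smoothed at scale $\eta$. He conjectured that $r_n(x,f)$ is the adaptive rate.

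Later work concerns the logarithm and the constants. Abhishek and Arya (2020) extended the inequality to the exponential Radon transform in the plane, with a stochastic term of the same order, and showed that the logarithm is needed on Sobolev classes for fixed $\sigma$. Brenner Miguel and Steck (2023) obtained similar results in emission tomography. Klemelä and Tsybakov (2004) found exact adaptive constants for the Riesz transform in white noise. None of these results reduces the term $L^2$ in (1). This term comes from the random choice of the hyperplanes, and because of it (1) has the same order for exact data as for errors as large as the signal.

Rates which remain sharp as $\sigma\to0$ were found by DeVore *et al.* (2025), for direct observations and global loss. The local problem in tomography has an additional difficulty. A hyperplane passing near $x$ also crosses the rest of the image, where $f$ may be arbitrarily rough. Katsevich (2022) studied the effect of remote edges on reconstruction from discrete data, but as far as we know the smallest effect achievable by any method has not been determined.

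We determine it here. In Theorem 1 we replace $\sigma^2+L^2$ in (1) by

$$\sigma^2+L^2\,\frac{n^{-(d-1)/d}}{\delta}.$$

This divides the contribution of $L^2$ by a power of $n$ at every useful bandwidth. In Theorem 2 we prove a matching lower bound, which is valid also for $\sigma=0$. In Theorem 3 we deduce the minimax and adaptive rates for functions which are smooth at $x$ and merely bounded elsewhere. For example, for exact data in the plane and smoothness 2, the minimax rate is $n^{-3/4}$, whereas the stochastic term of (1) leads to $(\log n/n)^{4/7}$.

The estimator combines three known devices:

- the multilevel approximation and variance reduction of Krieg (2019), which refine a scheme of Wasilkowski and Woźniakowski (2007);
- the median of means (Nemirovsky and Yudin 1983);
- the form of Lepskii's rule due to Goldenshluger and Lepski (2011).

The lower bound follows the two-hypothesis scheme of Lepskii (1990) and Brown and Low (1996). Its new ingredient is a function of controlled size, supported away from $x$, which has exactly the same $n$ integrals as a bump at $x$. The difference of the two is a 'ghost', in the terminology of Louis (1981).

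Section 2 contains the model and the results, and Section 3 the proofs.

## 2. Model and results

Let $d\ge2$. Let $B(L)$ be the class of Borel functions $f:\mathbb R^d\to[-L,L]$ vanishing outside the unit ball. The Radon transform is

$$Rf(s,u)=\int_{\langle w,s\rangle=u}f(w)\,dw,\qquad s\in S^{d-1},\ u\in\mathbb R .$$

For $f\in B(L)$ we have $|Rf|\le M$, where $M$ is $L$ times the volume of the unit ball of $\mathbb R^{d-1}$. Let $\mu$ be the uniform probability on $\mathcal Z=S^{d-1}\times[-1,1]$ and $\|\cdot\|$ the norm of $L_2(\mu)$. We observe $Z_i=(s_i,u_i)$ and

$$Y_i=Rf(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$

where the pairs $(Z_i,\varepsilon_i)$ are i.i.d., $Z_i\sim\mu$, $E(\varepsilon_i|Z_i)=0$ and $E(\varepsilon_i^2|Z_i)\le\sigma^2$. As in Cavalier (2001), $L$ and $\sigma$ are known. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d$.

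We write $\hat f(\omega)=\int f(w)e^{-i\langle\omega,w\rangle}dw$ and use the following fact (Natterer 1986, p. 11).

**Lemma 1 (Projection theorem).** *For $f\in B(L)$, the Fourier transform of $Rf(s,\cdot)$ at $t$ equals $\hat f(ts)$.*

Fix a measurable window $W:[0,\infty)\to[0,1]$ vanishing on $(1,\infty)$. With $\rho_d$ the area of $S^{d-1}$, put

$$k_\delta(s,u)=2\rho_d(2\pi)^{-d}\int_0^\infty r^{d-1}W(\delta r)\cos\big(r(\langle s,x\rangle-u)\big)\,dr .$$

The indicator of $[0,1]$ gives the filter of Cavalier (2001). Lemma 1 and polar coordinates give

$$f_\delta(x):=\int k_\delta\,Rf\,d\mu=(2\pi)^{-d}\int W(\delta|\omega|)\hat f(\omega)e^{i\langle\omega,x\rangle}d\omega .\tag{3}$$

A direct estimate and Parseval's equality give

$$\|k_\delta\|_\infty^2\le C\delta^{-2d},\qquad\|k_\delta\|^2\le C\delta^{1-2d}.\tag{4}$$

Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$. The first provides a pilot estimator of $Rf$. For $l\ge1$, let $\mathcal V_l$ be the span of the functions $P(s)\cos(\pi ku)$ and $P(s)\sin(\pi ku)$, where $0\le k\le2^l$ is an integer and $P$ is a polynomial of degree at most $10\cdot2^l$. Its dimension $D_l$ is at most $C2^{ld}$. Denote by $\Pi_l$ the orthogonal projection on $\mathcal V_l$ and by $\Pi_l(\cdot,\cdot)$ its kernel.

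From the first subsample take disjoint batches $I_1,\dots,I_{l^*}$ with $|I_l|=2^dD_l$ and $l^*$ as large as possible. Following Krieg (2019), set $g_0=0$ and

$$g_l=g_{l-1}+\frac1{|I_l|}\sum_{i\in I_l}\big(Y_i-g_{l-1}(Z_i)\big)\Pi_l(Z_i,\cdot).\tag{5}$$

The pilot $\tilde g$ is $g_{l^*}$ truncated to $[-M,M]$. We assume throughout that $n\ge n_0(d)$, so that $l^*\ge1$ and the blocks used below are non-empty.

**Lemma 2.** *For $f\in B(L)$ and any bounded measurable function $k$ on $\mathcal Z$,*

$$E_f\int k^2(Rf-\tilde g)^2d\mu\le2\sigma^2\|k\|^2+CL^2n^{-(d-1)/d}\|k\|_\infty^2 .$$

For a subset $I$ of the third subsample, define

$$\bar f_\delta(x;I)=\int k_\delta\,\tilde g\,d\mu+\frac1{|I|}\sum_{i\in I}k_\delta(Z_i)\big(Y_i-\tilde g(Z_i)\big).\tag{6}$$

Given the first subsample, this estimator has mean $f_\delta(x)$ and variance at most $V(\delta)/|I|$, where

$$V(\delta)=\sigma^2\|k_\delta\|^2+\int k_\delta^2(Rf-\tilde g)^2d\mu .$$

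By Lemma 2 and (4),

$$E_fV(\delta)\le Cn\,v^2(\delta),\qquad v^2(\delta):=\frac{\sigma^2}{n\,\delta^{2d-1}}+\frac{L^2}{n^{2-1/d}\,\delta^{2d}} .\tag{7}$$

We now select the bandwidth. For $0\le j\le J=\lceil d^{-1}\log_2n\rceil$, let $\delta_j=2^{-j}$, $k_j=k_{\delta_j}$ and $q_j=(d+1)j+2$. From the third subsample take $2q_j-1$ disjoint blocks of size $\lfloor m/(2q_j-1)\rfloor$. Let $T_j$ be the median of $\bar f_{\delta_j}(x;I)$ over these blocks.

Since (7) controls $V(\delta_j)$ only in the mean, we estimate it from the second subsample $I'$. Put

$$\hat V_j=3\sigma^2\|k_j\|^2+\frac4m\sum_{i\in I'}k_j^2(Z_i)\min\{(Y_i-\tilde g(Z_i))^2,4M^2\}+\frac{32M^2\|k_j\|_\infty^2q_j}{m},$$

$$\Gamma_j=8\big(q_j\hat V_j/m\big)^{1/2},\qquad\Delta_j=\max_{j\le i\le J}\big(|T_j-T_i|-\Gamma_i\big)_+ .$$

Let $\hat\jmath$ be the first minimizer of $\Delta_j+\Gamma_j$. Our estimator $f^*(x)$ is $T_{\hat\jmath}$ truncated to $[-L,L]$.

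**Theorem 1.** *For all $n\ge n_0(d)$, $L>0$, $\sigma\ge0$, $f\in B(L)$ and $x\in\mathbb R^d$,*

$$E_f[(f^*(x)-f(x))^2]\le C\min\{L^2,r_n^*(x,f)\},$$

*where $C$ depends only on $d$ and*

$$r_n^*(x,f)=\inf_{0<\delta\le1}\Big\{\sup_{0<\eta\le\delta}(f_\eta(x)-f(x))^2+\Big(\sigma^2+L^2\frac{n^{-(d-1)/d}}{\delta}\Big)\delta^{1-2d}\,\frac{\log(e/\delta)}n\Big\}.$$

The last term is $v^2(\delta)\log(e/\delta)$. With the indicator window, Theorem 1 implies the bound (1). Indeed, $n^{-(d-1)/d}/\delta\le1$ when $\delta\ge n^{-1/d}$, and for smaller $\delta$ the stochastic term of (1) exceeds $L^2$.

In fact $v^2(\delta)\le L^2$ is possible only if

$$\delta\ge\delta_n^-:=n^{-(2d-1)/(2d^2)}.$$

In this whole range the factor $n^{-(d-1)/d}/\delta$ is at most $n^{-1/8}$.

The freedom in the choice of $W$ matters even for fixed $\sigma$. Let $d=3$ and let $f$ be the indicator of the unit ball. With the indicator window, $f_\delta(0)=1-(2/\pi)\sin(1/\delta)+o(1)$ (see Pinsky 1994), so $r_n(0,f)$ does not tend to zero. A smooth window avoids this, as Theorem 3 will show.

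For the lower bound, fix $x$ with $|x|<1$ and put $r_0=(1-|x|)/4$. Fix a smooth function $b:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to 1 for $|w|\le1/2$. Define

$$\mathcal F(\theta,\delta)=\{f\in B(L):\ f(w)=\theta\,b((w-x)/\delta)\ \text{ for }|w-x|<r_0\}.$$

These functions are completely specified near $x$, and $f(x)=\theta$.

**Theorem 2.** *Let the $\varepsilon_i$ be $\mathcal N(0,\sigma^2)$, $\sigma\ge0$, and independent of the $Z_i$. There exist $c_0>0$ and $n_1$, depending only on $d$, $x$ and $b$, with the following property. If $n\ge n_1$, $\delta_n^-\le\delta\le r_0/4$, $1\le\lambda\le\log n$, $0<\theta\le L$ and $\theta^2\le c_0\lambda v^2(\delta)$, then every estimator $T$ satisfies*

$$e^{\lambda}\sup_{f\in\mathcal F(0,\delta)}E_f[(T-f(x))^2]+\sup_{f\in\mathcal F(\theta,\delta)}E_f[(T-f(x))^2]\ge\frac{\theta^2}6 .$$

We apply the two theorems to local Hölder classes. For $\beta,A>0$, let $\Sigma(\beta,A)$ be the set of $f\in B(L)$ for which some polynomial $P$ of degree less than $\beta$ satisfies

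$$|f(w)-P(w)|\le A|w-x|^\beta\qquad\text{for }|w-x|<r_0 .$$

Write $\mathcal R_n(T,\beta)=\sup_{f\in\Sigma(\beta,A)}E_f[(T-f(x))^2]$ and

$$\psi_n(\beta,\lambda)=\Big(\frac{\sigma^2\lambda}{n}\Big)^{2\beta/(2\beta+2d-1)}+\Big(\frac{\lambda}{n^{2-1/d}}\Big)^{\beta/(\beta+d)} .$$

**Theorem 3.** *Fix $|x|<1$ and $\beta,A,L>0$. Let the errors be as in Theorem 2, with $\sigma=\sigma_n$ any bounded sequence in $[0,\infty)$. Let $W$ be infinitely differentiable and equal to 1 near 0. Then the following hold as $n\to\infty$.*

*(i) $\inf_T\mathcal R_n(T,\beta)\asymp\psi_n(\beta,1)$.*

*(ii) The estimator $f^*(x)$, which does not depend on $\beta$ or $A$, satisfies $\mathcal R_n(f^*(x),\beta)=O(\psi_n(\beta,\log n))$.*

*(iii) If $\mathcal R_n(T_n,\beta')=O(n^{-\kappa}\psi_n(\beta,1))$ for some $\beta'>\beta$ and $\kappa>0$, then*

$$\liminf_{n\to\infty}\ \mathcal R_n(T_n,\beta)/\psi_n(\beta,\log n)>0 .$$

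The hypothesis of (iii) holds for any estimator within a power of $\log n$ of the minimax rate on $\Sigma(\beta',A)$. Hence $\psi_n(\beta,\log n)$ is the adaptive rate. It also follows that no estimator can satisfy Theorem 1 with either term of $v^2$ multiplied by a factor tending to zero: this would contradict (iii) for $\sigma=1$ or for $\sigma=0$.

Thus the stochastic term conjectured by Cavalier has the right order in every dimension when $\sigma>0$ and $L$ are fixed, and it is too large when $\sigma/L\to0$. For $d=\beta=2$ the minimax rate is $(\sigma^2/n)^{4/7}+n^{-3/4}$. More accurate measurements therefore help until $\sigma^2\asymp n^{-5/16}$, and not beyond. We do not determine exact constants.

## 3. Proofs

The proof of Lemma 2 needs an approximation bound. It is a form of the classical Sobolev estimates for $R$ (Natterer 1986, Section II.5), and we prove it directly.

**Lemma 3.** *For $f\in B(L)$ and $l\ge1$, $\|Rf-\Pi_lRf\|^2\le CL^22^{-l(d-1)}$.*

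**Proof of Lemma 3.** Put $\Lambda=2^l$. By Lemma 1, the $k$th Fourier coefficient of $Rf(s,\cdot)$ on $[-1,1]$ is $\hat f(\pi ks)/2$. For $k>\Lambda$,

$$|\hat f(\pi ks)|^2\le C\Lambda^{1-d}\int_{\pi k}^{\pi k+1}\big(|\hat f(ts)|^2+|\nabla\hat f(ts)|^2\big)t^{d-1}dt .$$

Sum over $k$, integrate over $s$, and treat negative $k$ by symmetry. By Parseval's equality, the frequencies $|k|>\Lambda$ contribute at most

$$C\Lambda^{1-d}\int(1+|w|^2)f^2(w)\,dw\le CL^2\Lambda^{1-d}$$

to the squared norm.

For $|k|\le\Lambda$, replace the exponential in $\hat f(\pi ks)=\int f(w)e^{-i\pi k\langle s,w\rangle}dw$ by its Taylor polynomial of degree $10\Lambda-1$. This gives a polynomial in $s$, with an error at most $CL(\pi\Lambda)^{10\Lambda}/(10\Lambda)!\le CL(e\pi/10)^{10\Lambda}$. Since $e\pi<10$, the squares of these errors sum to at most $CL^2\Lambda^{1-d}$. The real part of the resulting trigonometric sum belongs to $\mathcal V_l$, which proves the lemma. $\square$

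**Proof of Lemma 2.** The space $\mathcal V_l$ and the measure $\mu$ are invariant under rotations of $s$ and shifts of $u$ modulo 2. Hence $\Pi_l(z,z)$ is constant, and

$$\int\Pi_l(z,z')^2d\mu(z')=\Pi_l(z,z)=D_l .\tag{8}$$

By linearity $g_l=g_l'+g_l''$, where $g_l'$ and $g_l''$ are obtained from (5) with $Y_i$ replaced by $Rf(Z_i)$ and by $\varepsilon_i$ respectively.

Condition on the batches before $I_l$. Since $g'_{l-1}\in\mathcal V_l$, the function $g_l'$ has mean $\Pi_lRf$. By (8), its integrated variance is at most $2^{-d}\|Rf-g'_{l-1}\|^2$. So by Lemma 3 the numbers $e_l=E\|Rf-g_l'\|^2$ satisfy

$$e_l\le CL^22^{-l(d-1)}+2^{-d}e_{l-1},\qquad e_0\le M^2 .$$

By induction, $e_l\le CL^22^{-l(d-1)}$. The maximality of $l^*$ gives $2^{l^*d}\ge cn$, and therefore $e_{l^*}\le CL^2n^{-(d-1)/d}$.

Similarly, $g_l''(z)$ has conditional mean zero, and

$$E[g_l''(z)^2]\le\frac1{2^dD_l}\int\big(\sigma^2+E[g''_{l-1}(z')^2]\big)\Pi_l(z',z)^2d\mu(z').$$

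By (8) and induction, $E[g_l''(z)^2]\le\sigma^2$ for every $z$.

Truncation can only bring $g_{l^*}$ closer to $Rf$, so $(Rf-\tilde g)^2\le2(Rf-g'_{l^*})^2+2(g''_{l^*})^2$. Multiply by $k^2$, integrate and take expectations. $\square$

**Proof of Theorem 1.** Let $P'$ and $E'$ denote probability and expectation given the first subsample, and put $V_j=V(\delta_j)$.

*Step 1: the thresholds.* Let

$$X=k_j^2(Z)\min\{(Y-\tilde g(Z))^2,4M^2\},$$

and let $\bar X$ be its average over $I'$. Then $0\le X\le D:=4M^2\|k_j\|^2_\infty$ and $E'X\le V_j$. Since $|Rf-\tilde g|\le2M$,

$$|Rf(Z)-\tilde g(Z)|\le\min\{|Y-\tilde g(Z)|,2M\}+|\varepsilon| .$$

Hence $V_j\le3\sigma^2\|k_j\|^2+2E'X$.

From $e^{-y}\le1-y/2$ on $[0,1]$ we get $E'e^{-m\bar X/D}\le e^{-mE'X/(2D)}$. By Markov's inequality, $E'X\le2\bar X+4Dq_j/m$ with probability at least $1-e^{-2q_j}$. Therefore

$$P'(\hat V_j<V_j)\le4^{-q_j}.\tag{9}$$

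Moreover $E'\hat V_j\le7V_j+8Dq_j/m$. Using (4), (7) and $q_j\le Cn^{1/d}$, we obtain

$$E_f\Gamma_j^2\le Cq_jv^2(\delta_j).\tag{10}$$

*Step 2: the medians.* Each block estimate has conditional variance at most $\sigma_j^2=4q_jV_j/m$. If $|T_j-f_{\delta_j}(x)|>t\sigma_j$, then at least $q_j$ block estimates deviate by more than $t\sigma_j$. By Chebyshev's inequality and independence, this has probability at most $4^{q_j}t^{-2q_j}$. Integrating over $t\ge4$ and using $q_j\ge2$, we find

$$E'\big(|T_j-f_{\delta_j}(x)|-4\sigma_j\big)_+^2\le16\cdot4^{-q_j}\sigma_j^2,\qquad E'(T_j-f_{\delta_j}(x))^2\le34\sigma_j^2 .$$

Put $\zeta_j=(|T_j-f_{\delta_j}(x)|-\Gamma_j)_+$ and $\zeta=\max_j\zeta_j$. On the event $\{\hat V_j\ge V_j\}$ we have $\Gamma_j\ge4\sigma_j$, and this event is conditionally independent of $T_j$. So (9) gives $E'\zeta_j^2\le50\cdot4^{-q_j}\sigma_j^2$. By (7) and $v^2(\delta_j)\le4^{dj}v^2(1)$,

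$$E_f\zeta^2\le C\sum_{j\ge0}q_j4^{-j}v^2(1)\le Cv^2(1).\tag{11}$$

*Step 3: the selection.* Fix $j$ and let $B_j=\sup_{\eta\le\delta_j}|f_\eta(x)-f(x)|$. For $i\ge j$ we have $|T_i-f(x)|\le B_j+\Gamma_i+\zeta$. It follows that $\Delta_j\le2B_j+\Gamma_j+2\zeta$.

The difference $|T_{\hat\jmath}-T_j|$ is at most $\Delta_j+\Gamma_{\hat\jmath}$ if $\hat\jmath\ge j$, and at most $\Delta_{\hat\jmath}+\Gamma_j$ otherwise. By the definition of $\hat\jmath$, it is at most $2(\Delta_j+\Gamma_j)$ in both cases. Thus

$$|f^*(x)-f(x)|\le|T_{\hat\jmath}-f(x)|\le5(B_j+\Gamma_j+\zeta).$$

By (10) and (11), the risk is at most $C(B_j^2+q_jv^2(\delta_j))$ for every $j\le J$.

For $n^{-1/d}\le\delta\le1$, choose $\delta_j\in(\delta/2,\delta]$. Then $q_jv^2(\delta_j)\le Cv^2(\delta)\log(e/\delta)$. For smaller $\delta$ we have $v^2(\delta)\ge L^2$, while the risk never exceeds $4L^2$. $\square$

We prepare the proof of Theorem 2 by a change of variables. Translate $x$ to the origin and divide lengths by $4r_0=1-|x|$. The new unit ball lies inside the old one, and $r_0$ becomes $1/4$. The bandwidth $\delta$ does not decrease, and $\delta$, $\sigma$ and $v(\delta)$ change only by factors controlled by $x$ and $d$. The $Z_i$ are still i.i.d., $s_i$ is uniform, and $u_i$ has a conditional density bounded by $1/2$. No other property of the design will be used.

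Put $N=n^{1/d}$, $b_\delta=b(\cdot/\delta)$ and $\mathcal A=\{1/4\le|w|\le1\}$. The assumptions on $\delta$ imply

$$\delta\le1/16,\qquad N\delta\ge n^{1/(2d^2)}.\tag{12}$$

Consider the vector fields

$$\mathcal D_0=(N\delta)^{-1}\langle w,\nabla\rangle,\qquad\mathcal D_j=N^{-1}\partial/\partial w_j,\quad1\le j\le d .$$

For smooth $g$, let $[g](w)$ be the maximum of $|\mathcal D_{j_1}\cdots\mathcal D_{j_k}g(w)|$ over $0\le k\le d+1$ and all choices of indices. A rotation of coordinates changes $[g]$ by at most a constant factor. Constants may now depend on $b$, and all estimates are uniform in $\delta$ satisfying (12).

The following lemma is the main step.

**Lemma 4.** *For $n$ large enough, with probability at least $7/8$ there is a real smooth function $g$, vanishing outside $\mathcal A$, such that*

$$Rg(Z_i)=Rb_\delta(Z_i),\quad i=1,\dots,n,$$

$$\int[g]^2dw\le CN^{d-1}\delta^{2d-1},\qquad\sup_w[g](w)\le N^{d-3/4}\delta^d .$$

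**Proof of Lemma 4.** The idea is to multiply $Rb_\delta$ by a function which equals 1 at the observed hyperplanes and has only high frequencies. These frequencies are chosen so that the product is, up to a negligible error, the Radon transform of a function supported in $\mathcal A$.

*Step 1: coordinates.* Fix a finite partition of unity $(\pi_\nu)$ on $S^{d-1}$, made of smooth even functions, with the following property. For each $\nu$ there are orthonormal coordinates $w=(w',w_d)$ in which $|s'|\le|s_d|/4$ on the support of $\pi_\nu$.

Fix $\nu$. A hyperplane with $s_d\neq0$ has an equation $w_d=t+\langle a,w'\rangle$, and we identify it with $z=(a,t)\in\mathbb R^d$. Then

$$Rg(s,u)=|s_d|^{-1}R_0g(z),\qquad R_0g(a,t)=\int g(w',t+\langle a,w'\rangle)\,dw' .$$

The function $h(z)=\pi_\nu(s)R_0b_\delta(z)$ has the form $\delta^{d-1}h_0(a,t/\delta)$, with $h_0$ a fixed smooth function of compact support. It vanishes outside

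$$Q=\{|a|\le1/4,\ |t|\le2\delta\}.$$

The coordinates $z_i$ of the observed hyperplanes have a density bounded by $C$ on $Q$.

*Step 2: the multiplier.* Let $e$ be a unit vector of $\mathbb R^{d-1}$. Let $F$ be a complex Schwartz function on $\mathbb R^d$ with $F(0)=1$, whose Fourier transform is supported in the ball of centre $(e/2,1)$ and radius $1/50$. Put

$$p(z)=1-\prod_{i:\,z_i\in Q}\big\{1-F(N(z-z_i))\big\},\qquad S(z)=\sum_{i:\,z_i\in Q}(1+N|z-z_i|)^{-d-1}.$$

Then $p(z_i)=1$ whenever $z_i\in Q$. So $G=hp$ satisfies $G(z_i)=h(z_i)$ for all $i$.

Expanding the product shows that $p$ is a Schwartz function. It also shows that $\hat p$ is supported in the union, over integers $k\ge1$, of the balls of centre $kN(e/2,1)$ and radius $kN/50$. Hence every frequency $(\alpha,\tau)$ within distance $N/50$ of this support satisfies

$$\tau>0,\qquad|\alpha/\tau-e/2|\le\frac{0.04+0.02}{0.96}<\frac1{10}.\tag{13}$$

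For fixed $z$, the seminorm $\sum_{|\gamma|\le2d}N^{-|\gamma|}|\partial^\gamma\cdot(z)|/\gamma!$ is submultiplicative, by Leibniz's rule. Applying it to the expanded product gives

$$\sum_{|\gamma|\le2d}\frac{|\partial^\gamma p(z)|}{N^{|\gamma|}\gamma!}\le e^{C_1S(z)}-1\tag{14}$$

for a constant $C_1$.

Now $S(z)$ is a sum of $n$ independent variables with values in $[0,1]$ and means at most $CN^{-d}=C/n$. Hence $Ee^{2C_1S(z)}\le C$. By Markov's inequality, with probability at least $15/16$ we have, for all $\nu$,

$$\int_Qe^{2C_1S(z)}dz\le C\delta .\tag{15}$$

Next cover $Q$ by at most $Cn$ lattice cubes of side $1/N$. The probability that one of them contains $k$ or more of the points $z_i\in Q$ is at most $CnC^k/k!$. This tends to zero for $k=\lceil2\log n/\log\log n\rceil$. So, with probability tending to one, $\sup S\le Ck$ and

$$\sup_ze^{C_1S(z)}\le n^{o(1)}.\tag{16}$$

We assume (15) and (16) from now on. Since $\int S\le C$, (14) and (16) give, for large $n$,

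$$\|\hat p\|_{L_1}\le C\sum_{|\gamma|\le d}\|\partial^\gamma p\|_{L_2}\le n^2 .\tag{17}$$

*Step 3: backprojection.* For smooth $G$ supported in $Q$, let

$$\mathcal BG(w)=\int\big((-i\partial_t)^{d-1}G\big)(a,w_d-\langle a,w'\rangle)\,da .$$

The Fourier transform of $\mathcal BG$ in the variable $w_d$ is $\tau^{d-1}\hat G(\tau w',\tau)$. The substitution $\alpha=\tau w'$ and the Cauchy–Schwarz inequality give

$$\int|\mathcal BG|^2dw=\frac1{2\pi}\int|\tau|^{d-1}|\hat G(\alpha,\tau)|^2d\alpha\,d\tau\le C\|G\|_{L_2}\|\partial_t^{d-1}G\|_{L_2}.\tag{18}$$

Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, equal to 1 for $|w'-e/2|\le1/10$ and to 0 for $|w'-e/2|\ge1/8$. With $G=hp$, define

$$g_\nu(w)=(2\pi)^{1-d}\chi(w')\,\mathcal BG(w).$$

On the support of $g_\nu$ we have $3/8\le|w'|\le5/8$ and $|w_d|\le2\delta+5/32\le9/32$. Hence $3/8\le|w|<3/4$ there.

Fourier inversion in $w_d$ and the same substitution give

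$$R_0g_\nu(a,t)=(2\pi)^{-d}\int\chi(\alpha/\tau)(\operatorname{sign}\tau)^{d-1}\hat G(\alpha,\tau)e^{i\langle\alpha,a\rangle+i\tau t}d\alpha\,d\tau .$$

By (13), the factor in front of $\hat G=(2\pi)^{-d}\hat h*\hat p$ equals 1 within distance $N/50$ of the support of $\hat p$. Using (17) and the rapid decay of $\hat h_0$, we obtain, for every $K$,

$$\sup|R_0g_\nu-G|\le C\|\hat p\|_{L_1}\int_{|\omega|>N/50}|\hat h(\omega)|\,d\omega\le C_Kn^2(N\delta)^{-K}.\tag{19}$$

To bound $[g_\nu]$, differentiate under the integral sign:

$$\partial_{w_d}\mathcal BG=\mathcal B(\partial_tG),\qquad\partial_{w_j}\mathcal BG=-\mathcal B(a_j\partial_tG)\quad(j<d),$$

$$\langle w,\nabla\rangle\mathcal BG=\mathcal B\big(t\partial_tG-(d-1)G\big).$$

Since $N\delta\ge1$, each derivative entering $[g_\nu]$ is a sum of a bounded number of terms $\tilde\chi(w')\mathcal B\tilde G(w)$. Here $|\tilde\chi|\le C$, the support of $\tilde\chi$ lies in that of $\chi$, and $\tilde G$ is a monomial in $(a,t/\delta)$ of bounded degree times $(N^{-1}\partial_t)^kG$, with $k\le d+1$. By (14) and the form of $h$,

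$$|\tilde G|+N^{1-d}|\partial_t^{d-1}\tilde G|\le C\delta^{d-1}e^{C_1S}\,\mathbf 1_Q .$$

For the integral of $[g_\nu]^2$ we use (18) and (15). For its supremum we use (16) and the fact that, when $|w'|\ge3/8$, the set $\{|a|\le1/4:|w_d-\langle a,w'\rangle|\le2\delta\}$ has measure at most $C\delta$. This gives

$$\int[g_\nu]^2dw\le CN^{d-1}\delta^{2d-1},\qquad\sup[g_\nu]\le n^{o(1)}N^{d-1}\delta^d .\tag{20}$$

*Step 4: exact interpolation.* Let $g^{(0)}=\operatorname{Re}\sum_\nu g_\nu$ and $d_i=Rb_\delta(Z_i)-Rg^{(0)}(Z_i)$. With probability $1-O(1/n)$, all the observed hyperplanes satisfy $|s_d|\ge n^{-2}$ in all the coordinate systems. On this event, $G(z_i)=h(z_i)$, (19) with $K$ large and (12) give $|d_i|\le n^{-10d}$ for large $n$. Moreover $d_i=0$ if $|u_i|>3/4$.

For each $i$ with $|u_i|\le3/4$, choose a point $w^{(i)}$ of norm $7/8$ on the $i$th hyperplane, as a measurable function of $Z_i$. Put $\ell=n^{-3}$. For $j\ne i$, the $j$th hyperplane passes within distance $\ell$ of $w^{(i)}$ with probability at most $\ell$. So with probability at least $1-1/n$ this happens for no pair.

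Let $b_0$ be a smooth radial function, supported in the unit ball, with integral 1 over the hyperplanes through the origin. Set

$$g^{(1)}(w)=\sum_{i:\,|u_i|\le3/4}d_i\,\ell^{1-d}\,b_0\big((w-w^{(i)})/\ell\big).$$

Then $g^{(1)}$ vanishes outside $\mathcal A$, $Rg^{(1)}(Z_i)=d_i$ for all $i$, and

$$[g^{(1)}]\le Cn^{1-10d}\ell^{-2d}=Cn^{1-4d}.$$

Since $N^{d-1}\delta^d\ge N^{d-1}\delta^{2d-1}\ge1/n$, this is negligible in both bounds of (20). Thus $g=g^{(0)}+g^{(1)}$ has the required properties. The excluded events have total probability at most $1/16+o(1)$. $\square$

The function $g$ depends on the design, so it cannot itself serve as a hypothesis. We hide it in a random background which does not depend on the design. This background is built on about $n\delta$ thin cells pointing towards the origin.

**Lemma 5.** *There are non-random Borel functions $\phi_1,\phi_2,\dots$, vanishing outside $\mathcal A$, with $\sum_j|\phi_j|\le1$ and the following property. Every real smooth $g$ vanishing outside $\mathcal A$ equals $\sum_j\eta_j\phi_j$ at every point, where*

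$$\sum_j\eta_j^2\le Cn\delta\int[g]^2dw,\qquad\sup_j|\eta_j|\le C\sup[g].$$

**Proof of Lemma 5.** Partition $\mathcal A$ into $2d$ Borel pieces according to the index and the sign of a coordinate of largest modulus. By symmetry, consider the piece where $w_1=\max_j|w_j|$. On $\{w_1>0\}$ use the coordinates

$$y_1=N\delta\log w_1,\qquad y_j=Nw_j/w_1,\quad2\le j\le d .$$

Then $\partial/\partial y_1=\mathcal D_0$, $\partial/\partial y_j=w_1\mathcal D_j$ for $j\ge2$, and $dy=n\delta\,w_1^{-d}dw$.

Divide the piece into cells by the conditions $y\in\iota+[0,1)^d$, $\iota\in\mathbb Z^d$. If a cell is non-empty, then $c\le w_1\le C$ on the cube $Q_\iota=\iota+[-1,2]^d$. Hence $|\partial_y^\gamma g|\le C[g]$ on $Q_\iota$ for $|\gamma|\le d+1$.

Multiply $g$ by a translate of a fixed smooth cut-off, equal to 1 on $\iota+[0,1]^d$ and supported inside $Q_\iota$. Expand the product in the orthogonal basis of $L_2(Q_\iota)$ given by

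$$e_k(y)=\cos(2\pi\langle k,y\rangle/3)+\sin(2\pi\langle k,y\rangle/3),\qquad k\in\mathbb Z^d.$$

The series converges uniformly, and its coefficients satisfy

$$\sum_k(1+|k|)^{2d+2}c_{\iota k}^2\le C\int_{Q_\iota}[g]^2dy .$$

Let $\phi_{\iota k}$ be $c(1+|k|)^{-d-1}e_k(y(w))$ on the cell and zero elsewhere, with $c$ so small that $\sum_k|\phi_{\iota k}|\le1$. Take $\eta_{\iota k}=c^{-1}(1+|k|)^{d+1}c_{\iota k}$. The cells are disjoint and the cubes $Q_\iota$ have bounded overlap, so the lemma follows. $\square$

The last lemma uses Le Cam's classical expansion of a likelihood ratio through square roots of densities.

**Lemma 6.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $\lambda\ge1$, $\sum\eta_j^2\le10^{-4}\lambda$ and $\sum|\eta_j|^3\le10^{-4}$. Then, for every measurable set $\mathcal E$ of sequences,*

$$P(\xi+\eta\in\mathcal E)\le e^\lambda P(\xi\in\mathcal E)+1/8 .$$

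**Proof of Lemma 6.** By approximation under the sum of the two laws, we may assume that $\mathcal E$ depends on finitely many coordinates, and discard the others. Let $\varrho$ be the square root of the density; it is Lipschitz on $\mathbb R$ with constant $\pi/2$. Put $U_j=\varrho(\xi_j+\eta_j)/\varrho(\xi_j)-1$. Then

$$EU_j^2\le5\eta_j^2,\qquad EU_j=-\frac12\int(\varrho(t+\eta_j)-\varrho(t))^2dt\ge-5\eta_j^2 .$$

If $|U_j|>1/2$, then $\varrho(\xi_j)<\pi|\eta_j|$. Since $\varrho(t)\ge1-|t|$, this has probability at most $2\pi^3|\eta_j|^3$.

By the inequalities of Chebyshev and Markov, outside an event of probability at most $(2\pi^3+180+30)10^{-4}<1/8$ we have

$$\max_j|U_j|\le1/2,\qquad\sum(U_j-EU_j)\ge-\lambda/6,\qquad\sum U_j^2\le\lambda/6 .$$

Also $\sum EU_j\ge-\lambda/6$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence $\prod(1+U_j)^2\ge e^{-\lambda}$ outside that event. It follows that

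$$P(\xi\in\mathcal E)\ge E\Big[\mathbf 1_{\mathcal E}(\xi+\eta)\prod(1+U_j)^2\Big]\ge e^{-\lambda}\big(P(\xi+\eta\in\mathcal E)-1/8\big).\qquad\square$$

**Proof of Theorem 2.** We construct priors on $\mathcal F(0,\delta)$ and $\mathcal F(\theta,\delta)$ such that the resulting laws $P_0$ and $P_1$ of the data satisfy

$$P_1(\mathcal E)\le e^\lambda P_0(\mathcal E)+1/4\quad\text{for every event }\mathcal E.\tag{21}$$

This suffices. With $\mathcal E=\{|T|\ge\theta/2\}$, the left-hand side in the theorem is then at least

$$\frac{\theta^2}4\big(e^\lambda P_0(\mathcal E)+P_1(\mathcal E^c)\big)\ge\frac{3\theta^2}{16}.$$

We distinguish two cases, according to the larger term of $v^2(\delta)$. Constants may now depend on $x$.

*Case 1: $\theta^2\le Cc_0\lambda\sigma^2\delta^{1-2d}/n$.* Take the point masses at $0$ and $\theta b_\delta$. Put $H^2=\theta^2\sigma^{-2}\sum_iRb_\delta(Z_i)^2$. The function $Rb_\delta$ is bounded by $C\delta^{d-1}$ and vanishes for $|u|>\delta$, so $EH^2\le Cc_0\lambda$.

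Under $P_1$ and given the design, $\log(dP_1/dP_0)$ has law $\mathcal N(H^2/2,H^2)$. For $c_0$ small, its mean absolute value under $P_1$ is therefore at most $\lambda/4$. So it exceeds $\lambda$ with $P_1$-probability at most $1/4$, and (21) follows.

*Case 2: $\theta^2\le Cc_0\lambda L^2N^{1-2d}\delta^{-2d}$.* Let $\Phi_\xi=L\sum_j\xi_j\phi_j$, with $\xi$ as in Lemma 6 and independent of the design and the errors. Take as priors the laws of $\Phi_\xi$ and $\theta b_\delta+\Phi_\xi$. They are carried by $\mathcal F(0,\delta)$ and $\mathcal F(\theta,\delta)$, because $b_\delta$ and $\Phi_\xi$ have disjoint supports.

Fix a design for which the conclusion of Lemma 4 holds, and apply Lemma 5 to $\theta g/L$. We get $\theta g=\Phi_\eta$, with

$$\sum_j\eta_j^2\le C\frac{\theta^2}{L^2}N^{2d-1}\delta^{2d}\le Cc_0\lambda,$$

$$\sup_j|\eta_j|\le C\frac\theta LN^{d-3/4}\delta^d\le C(c_0\lambda)^{1/2}N^{-1/4}.$$

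Since $\lambda\le\log n$, the hypotheses of Lemma 6 hold for $c_0$ small and $n$ large. Furthermore,

$$R(\theta b_\delta+\Phi_\xi)(Z_i)=R\Phi_{\xi+\eta}(Z_i),\qquad i=1,\dots,n .$$

Thus, given this design and the errors, the data under $P_1$ are obtained from the data under $P_0$ by replacing $\xi$ with $\xi+\eta$. Apply Lemma 6, and integrate over the errors and over these designs. The remaining designs have probability at most $1/8$, so (21) holds. $\square$

**Proof of Theorem 3.** Here constants may depend on all the fixed parameters.

Let $f\in\Sigma(\beta,A)$, with polynomial $P$. Then $P(x)=f(x)$, and $|P|\le L+A$ on the ball $|w-x|<r_0$. So the coefficients of $P$ are bounded, and $|f(w)-P(w)|\le C|w-x|^\beta$ on the whole of $\mathbb R^d$.

By (3), $f_\eta(x)=\int\Psi(y)f(x-\eta y)\,dy$, where $\hat\Psi=W(|\cdot|)$. The function $\Psi$ is a Schwartz function with integral 1, and its other moments vanish. Therefore

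$$|f_\eta(x)-f(x)|\le C\eta^\beta .\tag{22}$$

For $\lambda\in\{1,\log n\}$, define

$$\delta(\lambda)=\max\Big\{(\sigma^2\lambda/n)^{1/(2\beta+2d-1)},\ (\lambda n^{-2+1/d})^{1/(2\beta+2d)}\Big\}.$$

Then $\delta(\lambda)\ge\delta_n^-$, $\delta(\lambda)\to0$, and

$$\lambda v^2(\delta(\lambda))\asymp\delta(\lambda)^{2\beta}\asymp\psi_n(\beta,\lambda).\tag{23}$$

Consider the estimator (6) with $\delta=\delta(1)$ and $I$ the whole third subsample. By (7), (22) and (23), it attains the upper bound in (i). Theorem 1 with $\delta=\delta(\log n)$ gives (ii).

For the lower bounds, take $\theta=c_1\delta^\beta$ with $c_1\le2^{-\beta}A$. Since $b=1$ on the ball of radius $1/2$,

$$|\theta b((w-x)/\delta)-\theta|\le\theta(2|w-x|/\delta)^\beta\le A|w-x|^\beta .$$

Hence $\mathcal F(\theta,\delta)\subset\Sigma(\beta,A)$. Also $\mathcal F(0,\delta)\subset\Sigma(\beta',A)$ for every $\beta'>0$. By (23), for $c_1$ small Theorem 2 applies with $\delta=\delta(1)$ and $\lambda=1$. This gives the lower bound in (i).

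For (iii), take $\delta=\delta(\log n)$ and $\lambda=\min(1,\kappa/2)\log n$. Again by (23), Theorem 2 applies for $c_1$ small and $n$ large. It gives

$$n^{\kappa/2}\mathcal R_n(T_n,\beta')+\mathcal R_n(T_n,\beta)\ge c\,\psi_n(\beta,\log n).$$

By assumption the first term is $o(\psi_n(\beta,\log n))$, and (iii) follows. $\square$
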